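\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pair}[2]{\langle #1 \mid #2 \rangle}
\DeclareMathOperator{\tr}{tr}

\title{Truthful Mechanisms Gain Nothing from Linking Decisions under Continuous Symmetric Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jackson and Sonnenschein (2007) showed that Bayesian incentive constraints become costless, even without money, when many independent copies of a decision problem are linked. We study what linking can achieve in dominant strategies.

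Suppose $n$ agents have unrestricted additive utilities over $K$ issues, each with finitely many options. Suppose each agent's utility vector has a density and a finite mean, and can be negated without changing the joint distribution. We show that every randomized truthful mechanism without money is then weakly Pareto-dominated, ex ante, by a truthful mechanism that decides each issue separately. For yes/no issues, separate weighted majority votes are therefore optimal. In bilateral trade at fixed prices, trading good by good is optimal subject to individual rationality.

For independent agents and bounded i.i.d.\ issues, the result is stable under approximate truthfulness, uniformly in $K$. Without symmetry, linking can help. However, for two or more independent agents whose per-issue supports are convex bodies, linking i.i.d.\ issues still loses a constant per issue, unless one option is always efficient.
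\end{abstract}

\section{Introduction}
Consider a seller who holds $K$ different goods and a buyer who may want some of them. Prices are fixed and valuations are additive, so the only question is which goods change hands. \citet{SH} proved that fixing prices does not, in general, reconcile truthfulness with efficiency. They remarked that additive traders have an easy way out: trade each good when both sides want to.

This rule is efficient if each good must be acceptable to both sides on its own. It is not efficient if only the final bundle must be acceptable. For example, suppose two goods give the buyer net utilities $(10,-1)$ and the seller $(-1,10)$. Neither good is traded, although trading both would give each side $9$. A committee that votes on its issues one by one has the same problem: nobody can give way on a minor issue in return for winning a major one.

The standard remedy is to \emph{link} the decisions, for instance by giving each agent a budget of votes. What this achieves depends on the incentive requirement:
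\begin{itemize}
\item \emph{Bayesian incentive-compatibility}: truth-telling is optimal on average over the other agents' utilities.
\item \emph{Dominant-strategy incentive-compatibility (DSIC)}, or \emph{truthfulness}: truth-telling is optimal whatever the others report.
\end{itemize}
In Bayesian equilibrium, linking many independent copies of a finite problem approximates every ex-ante efficient rule \citep{JS,BJK}. Storable votes \citep{Cas} and qualitative voting \citep{HV12} rest on the same idea. These mechanisms are not DSIC, since an agent who knows the other reports will spend his budget only where it matters.

There are also many linked DSIC mechanisms. One can vote on a package, let one agent choose from a menu of packages, or randomize over such rules. These mechanisms do respond to preference intensities. This leads to our question:
\begin{quote}
\emph{How much of the benefit of linking can be obtained in dominant strategies?}
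\end{quote}
Call a prior \emph{symmetric} if negating any one agent's whole utility vector leaves it unchanged. Call it \emph{continuous} if each agent's vector has a density and a finite mean. We prove three results for additive utilities and randomized mechanisms without money.
\begin{enumerate}
\item On the unrestricted domain, every DSIC mechanism has an \emph{unlinked} version, which is DSIC and decides each issue separately. Under every continuous symmetric prior, every agent weakly prefers the unlinked version ex ante. The numbers of agents, issues and options are arbitrary, and utilities may be correlated.
\item If the agents are independent and the issues are i.i.d.\ with even densities on a cube, this conclusion is stable. As the gain per issue from lying tends to zero, so does the benefit per issue from linking, uniformly in the number of issues.
\item For independent agents and bounded i.i.d.\ issues with arbitrary distributions, truthful linking can approach efficiency only under a strong condition. Every finite restriction of the single-issue problem must have an efficient DSIC mechanism with \emph{budget-balanced payments}. For two or more agents whose supports are convex bodies, this happens only if one option is always efficient.
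\end{enumerate}
The first two results come from one identity. Under a continuous symmetric prior, an agent's expected gain in a DSIC mechanism is the same as if each other agent were, by a fair coin toss, either his exact twin or his exact opposite.

The closest earlier work is \citet{HV10}. For finitely many yes/no issues, he shows that exact efficiency is unattainable, and that on the unrestricted domain a truthful mechanism that respects unanimity cannot respond to intensities. Deterministic onto rules are also known to decompose across issues \citep{BSZ,LS}. We assume neither unanimity nor determinism, so our mechanisms need not decompose, and we compare welfare instead. The characterization of \citet{Gib} does not cover mechanisms that use cardinal reports \citep{BBS,FM}. For a single yes/no issue, the optimality of majority and weighted majority rules goes back to \citet{Rae} and \citet{AK}.

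Our third result is a static counterpart of a theorem of \citet{Mil} on the inefficiency of ex-post equilibria in repeated games. It uses the classical obstruction to budget balance \citep{GL,Wal}, and the idea, familiar from partnership problems \citep{LM}, of a deviation that cannot be attributed to any one agent. For recent Bayesian guarantees in multi-good trade with money, see \citet{BCWWX}.

Section \ref{sec:model} presents the model. Sections \ref{sec:symmetric}, \ref{sec:approx} and \ref{sec:general} prove the three results. Section \ref{sec:bilateral} applies them to bilateral trade.

\section{Model}
\label{sec:model}
There are $n$ agents and $K$ issues. Issue $t$ has options $0,1,\dots,M_t$, and the utility of option $0$ is normalized to zero. A lottery on issue $t$ is a point of
\[
\Delta_t:=\Big\{x\in\R_{\ge0}^{M_t} : \textstyle\sum_a x_a\le1\Big\}.
\]
Let $d:=\sum_t M_t$ and $X:=\prod_t\Delta_t\subset\R^d$. Agent $i$ has a private utility vector $u_i=(u_i^1,\dots,u_i^K)\in\R^d$, and his expected gain from $x\in X$ is $u_i\cdot x$. Since utilities are additive, correlation between the lotteries on different issues is irrelevant. We write $|\cdot|$ for the Euclidean norm.

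\begin{example}
A committee considers $K$ proposals. Each is a \emph{yes/no issue}: $M_t=1$, and $u_i^t$ is member $i$'s value for passing proposal $t$.
\end{example}

\begin{example}
\label{exm:trade}
A seller holds $K$ goods. Good $t$ has a fixed price $p_t$ and is worth $\beta_t$ to the buyer and $c_t$ to the seller. This gives $K$ yes/no issues with net utilities $b_t=\beta_t-p_t$ and $s_t=p_t-c_t$. The sum of the two agents' gains is the gain-from-trade.
\end{example}

A \emph{mechanism} is a function $r=(r^1,\dots,r^K)$ from profiles $u=(u_1,\dots,u_n)$ to $X$. It is \emph{separate} if each $r^t$ depends only on $u_1^t,\dots,u_n^t$.

\begin{definition}
A mechanism is \emph{DSIC} if
\[
u_i\cdot r(u)\ \ge\ u_i\cdot r(u_i',u_{-i})\qquad\text{for all } i,u,u_i'.
\]
It is \emph{individually rational (IR)} if $u_i\cdot r(u)\ge0$ for all $i,u$. A Borel mechanism on a bounded domain is \emph{$\eps$-DSIC}, or \emph{$\eps$-IR}, if the corresponding inequalities hold on that domain up to an error of $\eps K$.
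\end{definition}

Unless stated otherwise, every vector in $\R^d$ is a possible utility vector. A mechanism defined only on the cube $[-1,1]^d$ extends to $\R^d$ by dividing each report $u_i$ by $\max(1,\|u_i\|_\infty)$. This preserves DSIC and IR. For the approximate notions, it multiplies agent $i$'s error by $\max(1,\|u_i\|_\infty)$.

For $\sigma\in\{-1,1\}^n$, a profile $u$ and a single vector $v$, write
\[
\sigma u:=(\sigma_1u_1,\dots,\sigma_nu_n),\qquad \sigma v:=(\sigma_1v,\dots,\sigma_nv).
\]
The average over all $2^n$ sign vectors is denoted by $\E_\sigma$.

\begin{definition}
A prior on profiles is \emph{symmetric} if $\sigma u$ has the same distribution as $u$ for every $\sigma$. It is \emph{continuous} if each $u_i$ has a density on $\R^d$ and a finite mean.
\end{definition}

The ex-ante gain of agent $i$ is $G_i(r):=\E[u_i\cdot r(u)]$. We do not assume that DSIC mechanisms are measurable. Lemma \ref{lem:twin} shows that $G_i(r)$ is nevertheless defined for every continuous prior.

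\section{Symmetric priors}
\label{sec:symmetric}
There is a simple way to turn any mechanism into a separate one.

\begin{example}
Let $v^{[t]}$ be the vector that agrees with $v$ on issue $t$ and is zero elsewhere. The \emph{unlinked version} of $r$ is the separate mechanism $\bar r$ given by
\[
\bar r^{\,t}(u):=r^t\big(u_1^{[t]},\dots,u_n^{[t]}\big).
\]
It decides each issue as $r$ would if nobody cared about the other issues. Agent $i$'s gain on issue $t$ is $u_i^{[t]}\cdot r(u_1^{[t]},\dots,u_n^{[t]})$. Hence $\bar r$ is DSIC if $r$ is, and IR if $r$ is.
\end{example}

Our main theorem says that this operation hurts nobody.

\begin{theorem}
\label{thm:main}
For every DSIC mechanism $r$, every continuous symmetric prior and every agent $i$,
\[
G_i(r)\le G_i(\bar r).
\]
\end{theorem}

The proof uses two lemmas. The first extracts a consequence of the first-order conditions of truthfulness. \citet{BBS} studied such conditions for smooth rules; we assume no smoothness. A \emph{support function} is a function $v\mapsto\max_{x\in C}v\cdot x$, with $C$ nonempty and compact.

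\begin{lemma}
\label{lem:parity}
Let $\rho:(\R^d)^n\to\R^d$ be bounded and measurable. Suppose that, for every $i$ and almost every $u_{-i}$, the function $\rho(\cdot,u_{-i})$ is almost everywhere the gradient of a support function. Then, for every $i$, the function $\E_\sigma[\sigma_i\,\rho(\sigma u)]$ is almost everywhere equal to a function of $u_i$ alone.
\end{lemma}

\begin{proof}
Let $F(u):=\E[\rho(u+\xi)]$, where $\xi$ is a standard Gaussian vector in $(\R^d)^n$. Since $\rho$ is bounded, $F$ equals its Taylor series at $0$ everywhere. For every agent $i$ and all coordinates $a,c$,
\begin{align}
\frac{\partial F_c}{\partial u_{i,a}}&=\frac{\partial F_a}{\partial u_{i,c}},\label{eq:curl}\\
\sum_a u_{i,a}\frac{\partial F}{\partial u_{i,a}}+\sum_a\frac{\partial^2F}{\partial u_{i,a}^2}&=0.\label{eq:scale}
\end{align}
Equation \eqref{eq:curl} holds because $\rho$ is a gradient in $u_i$. For \eqref{eq:scale}, note that the gradient of a support function is invariant under positive scaling. Hence $\E[\rho(\lambda u_i+\lambda\xi_i,\,u_{-i}+\xi_{-i})]$ does not depend on $\lambda>0$. In agent $i$'s variables, this is a Gaussian average with mean $\lambda u_i$ and variance $\lambda^2$. Differentiating at $\lambda=1$ and using the heat equation gives \eqref{eq:scale}.

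For $k=(k_1,\dots,k_n)$, let $T^k$ be the tensor of partial derivatives of $F$ at $0$ that have order $k_j$ in $u_j$ for each $j$. It has one index for the coordinate of $F$ and one index for each differentiation. By \eqref{eq:curl}, the first index can be exchanged with any other. These exchanges generate all permutations, so $T^k$ is symmetric in \emph{all} its indices.

Let $\tr$ denote contraction of two indices; by symmetry, it does not matter which two. Let $e_i$ be the $i$-th unit vector. Differentiating \eqref{eq:scale} at $0$ gives
\[
\tr T^{k+2e_i}=-k_i\,T^k.
\]
For $i\ne j$, we can use this to compute $\tr T^{k+2e_i+2e_j}$ in two ways. The result is
\begin{equation}
\label{eq:exchange}
k_i\,T^{k+2e_j}=k_j\,T^{k+2e_i}.
\end{equation}

We claim that $T^m=0$ whenever $m_i\ge1$ and $m_j$ is even and positive for some $j\ne i$. Indeed, \eqref{eq:exchange} with $k=m-2e_j$ gives
\[
m_i\,T^m=(m_j-2)\,T^{m-2e_j+2e_i}.
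\]
The right-hand side vanishes for $m_j=2$, and by induction on $m_j$ for every larger even value.

Now let $y(u):=\E_\sigma[\sigma_i\rho(\sigma u)]$. Its Gaussian smoothing is $\E_\sigma[\sigma_iF(\sigma u)]$. This average keeps only the Taylor terms in which $m_i$ is odd and every other $m_j$ is even. By the claim, such a term vanishes unless every other $m_j$ is zero. So the smoothing of $y$ is invariant under translations of $u_{-i}$. Gaussian smoothing commutes with translations and is injective on $L^\infty$, so $y$ has the same invariance, up to null sets.
\end{proof}

Define the \emph{twin value} of agent $i$ at a vector $v$ by
\[
H_i(v):=\E_\sigma\big[\sigma_i\,v\cdot r(\sigma v)\big].
\]
This is his expected gain when each agent's utility vector is $v$ or $-v$, independently and with equal probability. Call a profile $u$ \emph{regular} if $H_j$ is differentiable at $u_j$ for every $j$.

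\begin{lemma}
\label{lem:twin}
Let $r:(\R^d)^n\to\R^d$ be any bounded function that satisfies the DSIC inequalities. Then each $H_i$ is a seminorm, and the restriction of $r$ to regular profiles is continuous. Moreover, at every regular profile $u$,
\begin{equation}
\label{eq:twin}
\E_\sigma\big[\sigma_i\,u_i\cdot r(\sigma u)\big]=H_i(u_i).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $|r|\le B$. We construct a measurable substitute $\rho$ for $r$, prove the identity for $\rho$ almost everywhere, and then transfer it to $r$.

\emph{Step 1: constructing $\rho$.}
Let $r_m(u)$ be the value of $r$ after every coordinate of $u$ is rounded down to a multiple of $1/m$. These step functions have a weak$^*$ limit $\rho\in L^\infty$ along a subsequence. For every vector $c$ and number $\gamma$,
\begin{equation}
\label{eq:inherit}
c\cdot r\ge\gamma\text{ on an open set}\quad\Longrightarrow\quad c\cdot\rho\ge\gamma\text{ a.e.\ on that set.}
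\end{equation}
Each $r_m$ satisfies the DSIC inequalities up to $2B\sqrt d/m$. Integrating against nonnegative test functions shows that $\rho$ satisfies them for almost every $(u,u_i')$.

Let $U_i(\cdot,u_{-i})$ be the support function of the essential range of $\rho(\cdot,u_{-i})$. For almost every $u$, the point $\rho(u)$ lies in this range and maximizes $u_i\cdot x$ over it. Hence, almost everywhere, $u_i\cdot\rho(u)=U_i(u)$ and $\rho(u)$ is the gradient of $U_i$ in $u_i$. So Lemma \ref{lem:parity} applies to $\rho$.

\emph{Step 2: a common seminorm.}
For almost every $u_{-i}$, the function
\[
v\mapsto\E_\sigma\big[U_i(\sigma_iv,(\sigma u)_{-i})\big]
\]
is an even support function, hence a seminorm. For almost every $u$, its value at $u_i$ is $u_i\cdot\E_\sigma[\sigma_i\rho(\sigma u)]$, which by Lemma \ref{lem:parity} depends only on $u_i$. Seminorms that agree almost everywhere are equal. So there is a single seminorm $h_i$ such that
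\begin{align}
\E_\sigma\big[U_i(\sigma_iv,(\sigma u)_{-i})\big]&=h_i(v)&&\text{for a.e.\ $u_{-i}$ and all $v$,}\label{eq:sum}\\
\E_\sigma\big[\sigma_i\,u_i\cdot\rho(\sigma u)\big]&=h_i(u_i)&&\text{for a.e.\ $u$.}\label{eq:ae}
\end{align}

\emph{Step 3: $h_i=H_i$.}
Fix $v$ and $\sigma$. Suppose agent $j$ changes his report from $\sigma_jv$ to $w_j$, where $|w_j-\sigma_jv|<\delta$, and the outcome of $r$ changes from $x$ to $x'$. By DSIC,
\[
\sigma_jv\cdot(x-x')\ \ge\ 0\ \ge\ w_j\cdot(x-x'),
\]
so $|v\cdot(x-x')|\le2B\delta$. Changing the reports one at a time gives
\[
|v\cdot r(w)-v\cdot r(\sigma v)|\le2nB\delta
\]
whenever $|w_j-\sigma_jv|<\delta$ for all $j$. By \eqref{eq:inherit}, the same bound holds almost everywhere with $\rho(w)$ in place of $r(w)$. Now \eqref{eq:ae} gives $h_i(u_i)=H_i(v)+O(\delta)$ for almost every $u$ with all $|u_j-v|<\delta$. Letting $\delta\to0$ yields $h_i(v)=H_i(v)$.

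\emph{Step 4: $\rho$ has an essential limit at every regular profile $u$.}
Fix $j$. By \eqref{eq:sum}, for almost every $w_{-j}$, the function $U:=U_j(\cdot,w_{-j})$ is one of $2^n$ convex functions whose average is $H_j$. Its second differences are therefore at most $2^n$ times those of $H_j$. Since $H_j$ is differentiable at $u_j$,
\[
U(u_j+z)+U(u_j-z)-2U(u_j)\le|z|\,\omega(|z|),
\]
where $\omega$ is nondecreasing, tends to $0$ at $0$, and can be chosen independently of $j$ and $w_{-j}$.

Let $p$ be a subgradient of $U$ at $u_j$, and put $D(z):=U(u_j+z)-U(u_j)-p\cdot z$. Then $0\le D(z)\le|z|\,\omega(|z|)$. If $q$ is a subgradient at $u_j+z$ with $|z|<\delta$, then for every unit vector $e$,
\[
\delta\,(q-p)\cdot e\ \le\ D(z+\delta e)-D(z)\ \le\ 2\delta\,\omega(2\delta).
\]
So any two gradients of $U$ within distance $\delta$ of $u_j$ differ by at most $4\omega(2\delta)$. Changing one agent at a time and using Fubini's theorem, we get
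\[
|\rho(w)-\rho(w')|\le4n\,\omega(2\delta)
\]
for almost all pairs $w,w'$ in the product of the $\delta$-balls around $u_1,\dots,u_n$. Hence $\rho$ has an essential limit $\rho^*(u)$ at $u$.

\emph{Step 5: $r(u)=\rho^*(u)$.}
Fix a vector $c$ and numbers $\tau,\eta>0$. Suppose agent $j$ changes his report from $u_j$ to $u_j+\tau c_j$, where $|c_j-c|<\eta$, and the outcome of $r$ changes from $x$ to $x'$. Adding his two DSIC inequalities gives $c_j\cdot(x'-x)\ge0$, so $c\cdot(x'-x)\ge-2B\eta$. Therefore
\[
c\cdot r(w)\ge c\cdot r(u)-2nB\eta
\]
on the open set of profiles $w$ in which every agent has made such a change. Apply \eqref{eq:inherit}, let $\tau\to0$, and then let $\eta\to0$. This gives $c\cdot\rho^*(u)\ge c\cdot r(u)$ for every $c$, so $\rho^*(u)=r(u)$.

An essential limit is continuous on the set where it exists, which proves the continuity claim. Finally, if $u$ is regular then so is every $\sigma u$, since seminorms are even. Taking essential limits in \eqref{eq:ae} proves \eqref{eq:twin}.
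\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A seminorm is differentiable almost everywhere, so under a continuous prior the profile is almost surely regular. By symmetry and Lemma \ref{lem:twin},
\begin{equation}
\label{eq:gain}
G_i(r)=\E\,\E_\sigma\big[\sigma_iu_i\cdot r(\sigma u)\big]=\E[H_i(u_i)].
\end{equation}
The same formula applies to $\bar r$, whose twin value is, by definition, $\bar H_i(v)=\sum_tH_i(v^{[t]})$. Since $u_i=\sum_tu_i^{[t]}$, the triangle inequality gives
\[
G_i(r)=\E[H_i(u_i)]\le\E\Big[\sum_tH_i\big(u_i^{[t]}\big)\Big]=G_i(\bar r).\qedhere
\]
\end{proof}

For yes/no issues, the optimal mechanisms can now be written down.

\begin{corollary}
\label{cor:voting}
Suppose all issues are yes/no issues and the prior is continuous and symmetric. Let $w_i^t:=\E|u_i^t|$.
\begin{enumerate}
\item For any weights $\lambda_i\ge0$, the sum $\sum_i\lambda_iG_i(r)$ is maximized, among all DSIC mechanisms, by holding a majority vote on each issue $t$ in which agent $i$ has weight $\lambda_iw_i^t$.
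\item Among all DSIC and IR mechanisms, every agent's gain is maximized by passing exactly the proposals that everyone favors. This gain is $2^{-n}\sum_tw_i^t$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\phi_t(\sigma):=r^t(\sigma e_t)\in[0,1]$. By \eqref{eq:gain} and the triangle inequality,
\[
G_i(r)\le\sum_tw_i^t\,\E_\sigma[\sigma_i\phi_t(\sigma)].
\]
Equality holds for the mechanism that applies $\phi_t$ to the signs of the utilities on issue $t$. The weighted sum of the right-hand sides is maximized by setting $\phi_t(\sigma)=1$ if $\sum_i\lambda_iw_i^t\sigma_i>0$, and $0$ otherwise. This rule is monotone, hence DSIC. For the second part, IR forces $\phi_t(\sigma)=0$ unless every sign is positive.
\end{proof}

\begin{remark}
Symmetry cannot be dropped. On yes/no issues with nonzero utilities, a separate DSIC mechanism depends only on signs. Take two agents and two issues, with independent utilities that are uniform on $[0,1]$ for agent 1 and on $[-1,0]$ for agent 2. Every separate DSIC mechanism has total gain $0$. Letting agent 1 pass one proposal of his choice has total gain $2/3-1/2>0$.
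\end{remark}

\begin{remark}
Continuity cannot be dropped either, because ties can be exploited. Take two agents and three yes/no issues, with all signs independent and fair. Agent 1's utilities have magnitude $1$. Agent 2's have magnitude $3$ on one uniformly random issue and a small magnitude $\delta>0$ on the others. Separate DSIC mechanisms have total gain at most $3/2+\delta$. Now let agent 1 decide two issues of his choice, toss a coin on the third, and let agent 2 break agent 1's ties. This is DSIC and has total gain $7/4+O(\delta)$.
\end{remark}

\section{Approximate truthfulness}
\label{sec:approx}
With many issues, one might accept a gain from lying that is small compared with $K$. Our next theorem shows that this does not revive linking.

\begin{theorem}
\label{thm:approx}
Fix distributions $P_1,\dots,P_n$ with even densities on $[-1,1]^M$. Suppose $M_t=M$ for every issue, and the vectors $u_i^t\sim P_i$ are all independent. For every $\delta>0$ there is $\eps>0$ with the following property. For every $K$ and every $\eps$-DSIC mechanism $r$ for utility vectors in $[-1,1]^{MK}$, there is a DSIC mechanism $\phi$ for a single issue such that
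\[
G_i(r)\le K\,\big(G_i(\phi)+\delta\big)\qquad\text{for every }i.
\]
If $r$ is also $\eps$-IR, then $\phi$ can be chosen IR.
\end{theorem}

The proof passes to a limit. Let $r_m$ be a $(1/m)$-DSIC mechanism on $K_m$ issues, extended beyond the cube as in Section \ref{sec:model}. All limits in $m$ are taken along a fixed nonprincipal ultrafilter.

Let $\mathcal F$ be the space of bounded Borel functions $[0,1]\to\R^M$, viewed as random vectors. Given $f=(f_1,\dots,f_n)\in\mathcal F^n$, draw independent uniform points $\omega_1,\dots,\omega_{K_m}$ and let agent $i$ report $f_i(\omega_t)$ on issue $t$. For $g\in\mathcal F$, define
\[
\pair gf:=\lim_m\ \E\Big[\frac1{K_m}\sum_t g(\omega_t)\cdot r_m^t(\text{these reports})\Big].
\]
This quantity is linear in $g$, is at most $\E|g|$ in absolute value, and depends only on the joint distribution of $(g,f)$. The incentive errors vanish in the limit, so
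\begin{equation}
\label{eq:limitic}
\pair{f_i}{f}\ge\pair{f_i}{f_i',f_{-i}}\qquad\text{for all }i,f,f_i'.
\end{equation}
For $g\in\mathcal F$, put $\hat H_i(g):=\E_\sigma[\sigma_i\pair g{\sigma g}]$. Let $u=(u_1,\dots,u_n)\in\mathcal F^n$ consist of independent vectors with distributions $P_1,\dots,P_n$. Then $\pair{u_i}u=\lim_mG_i(r_m)/K_m$.

\begin{lemma}
\label{lem:limit}
Each $\hat H_i$ is a seminorm on $\mathcal F$. It depends only on the distribution of its argument and is $1$-Lipschitz in the $1$-Wasserstein distance. Moreover, $\pair{u_i}u=\hat H_i(u_i)$.
\end{lemma}

\begin{proof}
Take any $g_1,\dots,g_\ell\in\mathcal F$, and write $zg:=\sum_az_ag_a$ for $z\in\R^\ell$. By \eqref{eq:limitic}, the bounded function
\[
R(z_1,\dots,z_n):=\big(\pair{g_a}{z_1g,\dots,z_ng}\big)_{a=1}^{\ell}
\]
satisfies the DSIC inequalities. Its twin values are $z\mapsto\hat H_i(zg)$. By Lemma \ref{lem:twin}, $\hat H_i$ is a seminorm on every finite-dimensional subspace, hence on $\mathcal F$. It depends only on distributions and satisfies $\hat H_i(g)\le\E|g|$. Every coupling can be realized on $[0,1]$, so the Lipschitz claim follows.

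Now take $\ell=n$ and $g_a=u_a$. We show that $(e_1,\dots,e_n)$ is a regular profile of $R$. A convex function is differentiable at a point if all its partial derivatives exist there. The $j$-th partial derivative of $z\mapsto\hat H_j(zg)$ at $e_j$ exists by homogeneity.

For $k\ne j$, let $p$ be the density of $u_j$ and let $\psi:\R^M\to\R$ be $1$-Lipschitz. Since $u_k$ is independent of $u_j$ and has mean zero,
\[
\E\psi(u_j+\tau u_k)-\E\psi(u_j)
=\int_0^\tau\E\Big[u_k\cdot\int\nabla\psi(x)\big(p(x-su_k)-p(x)\big)\,dx\Big]ds.
\]
Translation is continuous in $L^1$ and $u_k$ is bounded, so this is $o(\tau)$ uniformly in $\psi$. By Kantorovich--Rubinstein duality, the Wasserstein distance between $u_j+\tau u_k$ and $u_j$ is $o(\tau)$. Hence the $k$-th partial derivative exists and is zero.

So the profile is regular, and \eqref{eq:twin} gives $\E_\sigma\pair{\sigma_iu_i}{\sigma u}=\hat H_i(u_i)$. Every term on the left equals $\pair{u_i}u$, since $\sigma u$ has the same distribution as $u$.
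\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Suppose the claim fails for some $\delta$, and let $r_m$ be a counterexample for $\eps=1/m$. Choose $L$ so large that each $P_i$ is within Wasserstein distance $\delta/4$ of the uniform distribution on some list $v_{i1},\dots,v_{iL}$. Partition $[0,1]$ into intervals $A_1,\dots,A_L$ of length $1/L$, and write $A:=A_1$. Define a single-issue mechanism by
\[
\phi_a(v_1,\dots,v_n):=L\,\pair{e_a\one_A}{v_1\one_A,\dots,v_n\one_A},\qquad a=1,\dots,M.
\]
These numbers are nonnegative and sum to at most $1$. By \eqref{eq:limitic}, $\phi$ is DSIC. If each $r_m$ is $(1/m)$-IR, then $\pair{f_i}f\ge0$ for all $f$, so $\phi$ is IR.

The twin value of $\phi$ is $H_i^\phi(v)=L\,\hat H_i(v\one_A)$, which is $1$-Lipschitz. By Lemma \ref{lem:limit} and \eqref{eq:gain},
\begin{align*}
\lim_m\frac{G_i(r_m)}{K_m}=\hat H_i(u_i)
&\le\hat H_i\Big(\sum_{c=1}^Lv_{ic}\one_{A_c}\Big)+\frac\delta4\\
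&\le\frac1L\sum_{c=1}^LH_i^\phi(v_{ic})+\frac\delta4
\ \le\ G_i(\phi)+\frac\delta2 .
\end{align*}
This holds for all $i$, so some $r_m$ is not a counterexample.
\end{proof}

\section{General priors}
\label{sec:general}
We now allow asymmetry and atoms, and ask whether truthful linking can approach efficiency. As before, $M_t=M$ for every issue and the vectors $u_i^t\sim P_i$ are all independent. Each $P_i$ is now an arbitrary distribution with compact support $\Theta_i\subset\R^M$. The mechanism need only be defined, and satisfy the incentive constraints, for $u_i\in\Theta_i^K$.

Write $P:=\prod_iP_i$, let $\Delta$ be the set of lotteries on one issue, and let
\[
W(\theta):=\max_{x\in\Delta}\ \sum_i\theta_i\cdot x
\]
be the optimal gain on an issue with profile $\theta$.

\begin{definition}
A \emph{grid} is a product $\Gamma=\prod_i\Gamma_i$ of finite sets $\Gamma_i\subseteq\Theta_i$. It is \emph{balanced} if there are lotteries $x(\theta)$ attaining $W(\theta)$, and transfers $\pi_i(\theta)$ with $\sum_i\pi_i(\theta)=0$, such that
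\begin{equation}
\label{eq:money}
\theta_i\cdot\big(x(\theta')-x(\theta)\big)+\pi_i(\theta')-\pi_i(\theta)\le0
\end{equation}
whenever $\theta,\theta'\in\Gamma$ differ only in coordinate $i$.
\end{definition}

\begin{example}
Two voters face a yes/no issue, each with a value in $\{-2,-1,1,2\}$. This grid is not balanced. The profiles with a positive sum are connected by unilateral changes, so by \eqref{eq:money} they all have the same transfer $p$ to voter 2. Likewise, the profiles with a negative sum share a transfer, which we normalize to $0$. At $(-1,1)$ the utilities sum to zero, but voter 1 can secure $0$ by reporting $-2$, and voter 2 can secure $1+p$ by reporting $2$. So $p\le-1$. The same argument at $(1,-1)$ gives $p\ge1$.
\end{example}

\begin{theorem}
\label{thm:general}
Suppose some grid is not balanced. Then there is $c>0$ such that, for every $K$ and $\eps\ge0$, every $\eps$-DSIC mechanism satisfies
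\[
\frac1K\sum_iG_i(r)\le\E_P[W]-c+n\eps.
\]
Such a grid exists whenever $n\ge2$, each $\Theta_i$ is convex with nonempty interior, and no single option is efficient at every profile.
\end{theorem}

The last sentence of the theorem is a finite version of the argument of \citet{GL} and \citet{Wal}. We prove it first.

\begin{lemma}
\label{lem:grid}
If $n\ge2$, each $\Theta_i$ is convex with nonempty interior, and no single option is efficient at every profile, then some grid is not balanced.
\end{lemma}

\begin{proof}
The function $g(z):=\max(0,z_1,\dots,z_M)$ is not affine on $\sum_i\Theta_i$. So there are interior points $\theta_i^0\in\Theta_i$, a unit vector $e$ and a number $\kappa>0$ such that, for $s$ near $0$, the value $g(\sum_i\theta_i^0+se)$ is an affine function of $s$ plus $\kappa\max(s,0)$.

For a small $h>0$ and a large $N$, let $\Gamma_i$ consist of the points
\[
\theta_i^0+\Big(\frac kN-\frac{n-1}n\Big)he,\qquad k=0,\dots,N.
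\]
For a function $f$ on $\Gamma$, let $S(f)$ be its alternating sum over the $2^n$ corners, with a plus sign at the top corner. Since $n\ge2$, affine functions contribute zero. Only the top corner has $s>0$, so $S(W)=\kappa h$.

Suppose the grid is balanced, and put $V_i(\theta):=\theta_i\cdot x(\theta)+\pi_i(\theta)$. Then $\sum_iV_i=W$. When agent $i$ moves up one step, from $\theta$ to $\theta'$, the increments of both $V_i$ and $W$ lie in the interval
\[
\Big[\tfrac hN\,e\cdot x(\theta),\ \tfrac hN\,e\cdot x(\theta')\Big].
\]
The lengths of these intervals telescope, so $V_i-W$ changes by at most $2h/N$ along a whole edge in direction $i$. Thus $S(V_i)=\kappa h+O(1/N)$. Summing over $i$ gives $\kappa h=n\kappa h+O(1/N)$, which is false for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We construct a correlated distribution $Q$ that each agent, acting alone, can disguise as $P$. If the mechanism were nearly efficient under $P$, the agents' payoffs from these lies would sum to more than the optimal gain under $Q$.

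\emph{Step 1: a dual certificate.}
Let $\Gamma$ be an unbalanced grid. As $x$ ranges over efficient rules and $\pi$ over zero-sum transfers, the left-hand sides of \eqref{eq:money} form a polyhedron disjoint from the nonpositive orthant. By separation, there are multipliers $y_i(\theta,\theta')\ge0$ for which their weighted sum is always at least $1$.

The transfers range over a linear space, so their contribution to this sum must vanish. Equivalently, if
\[
\mathrm{out}_i(\theta):=\sum_{\theta'}y_i(\theta,\theta'),\qquad
\mathrm{in}_i(\theta):=\sum_{\theta'}y_i(\theta',\theta),
\]
then $\nu(\theta):=\mathrm{out}_i(\theta)-\mathrm{in}_i(\theta)$ does not depend on $i$. Every efficient rule $x$ therefore satisfies
\[
\Psi(x):=\sum_{i,\theta,\theta'}y_i(\theta,\theta')\,\theta_i\cdot\big(x(\theta')-x(\theta)\big)\ge1.
\]
Any rule $x:\Gamma\to\Delta$ can be made efficient by moving the probability of inefficient options to an efficient one. The probability moved is at most a constant times the welfare loss. Hence, for some $C>0$ and every $x$,
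\begin{equation}
\label{eq:psi}
\Psi(x)\ge1-C\sum_{\theta\in\Gamma}\Big(W(\theta)-\sum_i\theta_i\cdot x(\theta)\Big).
\end{equation}

\emph{Step 2: the lies.}
Surround the points of each $\Gamma_i$ by disjoint balls of a small radius $\eta$. For $\theta\in\Gamma$, let $P_\theta$ be $P$ conditioned on the corresponding product of balls. Let $\mu>0$ be the smallest probability of these products, and let $\alpha:=\mu/\sum_{i,\theta,\theta'}y_i(\theta,\theta')$. Then
\[
Q:=P+\alpha\sum_\theta\nu(\theta)P_\theta
\]
is a probability distribution with $Q\le2P$.

For each agent $i$, couple a true profile with a reported profile as follows. With probability $\alpha\,y_i(\theta,\theta')$, draw the true profile from $P_\theta$, and replace agent $i$'s entry by a fresh draw from the $i$-th marginal of $P_{\theta'}$. Otherwise, draw the true profile from the remaining nonnegative measure
\[
Q-\alpha\sum_\theta\mathrm{out}_i(\theta)P_\theta\ =\ P-\alpha\sum_\theta\mathrm{in}_i(\theta)P_\theta,
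\]
and report it truthfully. The true profile has distribution $Q$, the reported profile has distribution $P$, and only agent $i$ lies. Use this coupling independently on all $K$ issues.

\emph{Step 3: comparing payoffs.}
Under $P^K$, let $\bar x(w)$ be the expected lottery on a uniformly random issue, given that the profile on that issue is $w$. Put $x(\theta):=\int\bar x\,dP_\theta$. The mechanism's loss per issue is
\[
\Lambda:=\int\Big(W(w)-\sum_iw_i\cdot\bar x(w)\Big)dP(w).
\]
Agent $i$'s expected payoff per issue from his lie is
\[
\int w_i\cdot\bar x(w)\,dQ(w)+\alpha\sum_{\theta,\theta'}y_i(\theta,\theta')\,\theta_i\cdot\big(x(\theta')-x(\theta)\big)+\alpha\,O(\eta).
\]
Here and below, the constants in $O(\eta)$ depend only on $\Gamma$ and $y$. This payoff exceeds his truthful payoff by at most $\eps$, and the truthful payoffs sum to at most $\int W\,dQ$. Summing over agents and using $Q\le2P$ gives
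\[
\alpha\big(\Psi(x)-O(\eta)\big)\le2\Lambda+n\eps.
\]
By \eqref{eq:psi}, $\Psi(x)\ge1-C\Lambda/\mu-O(\eta)$. Choose $\eta$ so that the two error terms sum to at most $1/2$. Then
\[
(2+\alpha C/\mu)\,\Lambda\ge\alpha/2-n\eps.
\]
Thus $\Lambda\ge c-n\eps$, where $c:=\alpha/(4+2\alpha C/\mu)$ depends on neither $K$ nor $r$.
\end{proof}

\section{Bilateral trade}
\label{sec:bilateral}
We return to the market of Example \ref{exm:trade}. By \emph{good-by-good trade} we mean trading good $t$ exactly when $b_t>0$ and $s_t>0$.

\begin{corollary}
\label{cor:trade}
An additive buyer and an additive seller can trade $K$ goods at fixed prices. Their net utilities range over $[-1,1]^K$, and the prior is continuous and symmetric.
\begin{itemize}
\item Among all DSIC and IR mechanisms, good-by-good trade maximizes the expected gain of each trader. Its expected gain-from-trade is $\frac14\sum_t(\E|b_t|+\E|s_t|)$.
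\item Suppose also that all net utilities are independent, with one fixed distribution for the $b_t$ and one for the $s_t$. Then for every $\delta>0$ there is $\eps>0$, independent of $K$, such that no $\eps$-DSIC and $\eps$-IR mechanism increases either trader's expected gain by more than $\delta K$.
\end{itemize}
\end{corollary}

\begin{proof}
The first claim is Corollary \ref{cor:voting} with $n=2$. For the second, apply Theorem \ref{thm:approx}, and then apply the first claim to $\phi$.
\end{proof}

\begin{remark}
Suppose all net utilities are independent and uniform on $[-1,1]$. The best DSIC and IR mechanism has expected gain $K/4$, while the efficient bundle has expected gain $K/3$. By the law of large numbers, that bundle is acceptable to both traders with probability tending to $1$. So the limiting ratio is exactly $3/4$, even against the best bundle that is individually rational at the given prices.

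In contrast, consider the following version of the Jackson--Sonnenschein mechanism. Each trader ranks the goods from worst to best, and a good is traded when its two ranks sum to more than $K+1$. Against a uniformly random ranking, a good's trade probability increases with its rank, so truthful ranking is a Bayesian equilibrium. Its gain per good tends to $1/3$.
\end{remark}

\begin{corollary}
Suppose all net utilities are independent, with one fixed distribution for the $b_t$ and one for the $s_t$, not necessarily symmetric. Suppose their supports are nondegenerate compact intervals, and $b_t+s_t$ can be both positive and negative. Then there is $c>0$ such that, for every $K$, every Borel DSIC mechanism falls short of the efficient expected gain-from-trade by at least $cK$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:general} with $n=2$, $M=1$ and $\eps=0$.
\end{proof}

\section{Conclusion}
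With unrestricted additive utilities and a continuous symmetric prior, dominant-strategy design without money reduces to single issues. Under such priors, any ex-ante improvement over separate truthful decisions requires giving up dominant strategies. Three questions remain.

1. With asymmetric or discrete priors, truthful linking can help, but under the hypothesis of Theorem \ref{thm:general} it cannot approach efficiency. What is its exact limiting value?

2. The proof of Theorem \ref{thm:approx} uses compactness and gives no rate. How large must the gain from lying be in order to obtain a given benefit from linking?

3. Suppose monetary transfers are allowed but a deficit is not. For which priors is it still optimal to treat the issues separately?

\begin{thebibliography}{99}

\bibitem[Azrieli and Kim(2014)]{AK}
Azrieli, Y. and Kim, S. (2014). Pareto efficiency and weighted majority rules. \emph{International Economic Review}, 55(4).

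\bibitem[Ball et~al.(2022)]{BJK}
Ball, I., Jackson, M.~O., and Kattwinkel, D. (2022). Comment on Jackson and Sonnenschein (2007) ``Overcoming incentive constraints by linking decisions''. \emph{Econometrica}, 90(6).

\bibitem[Barber\`a et~al.(1998)]{BBS}
Barber\`a, S., Bogomolnaia, A., and van der Stel, H. (1998). Strategy-proof probabilistic rules for expected utility maximizers. \emph{Mathematical Social Sciences}, 35(2).

\bibitem[Barber\`a et~al.(1991)]{BSZ}
Barber\`a, S., Sonnenschein, H., and Zhou, L. (1991). Voting by committees. \emph{Econometrica}, 59(3).

\bibitem[Bergemann et~al.(2026)]{BCWWX}
Bergemann, D., Cai, Y., Wang, K., Wu, J., and Xu, R. (2026). Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.

\bibitem[Casella(2005)]{Cas}
Casella, A. (2005). Storable votes. \emph{Games and Economic Behavior}, 51(2).

\bibitem[Filos-Ratsikas and Miltersen(2013)]{FM}
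Filos-Ratsikas, A. and Miltersen, P.~B. (2013). Truthful approximations to range voting. arXiv:1307.1766.

\bibitem[Gibbard(1977)]{Gib}
Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45(3).

\bibitem[Green and Laffont(1979)]{GL}
Green, J. and Laffont, J.-J. (1979). \emph{Incentives in Public Decision-Making}. North-Holland.

\bibitem[Hortala-Vallve(2010)]{HV10}
Hortala-Vallve, R. (2010). Inefficiencies on linking decisions. \emph{Social Choice and Welfare}, 34(3).

\bibitem[Hortala-Vallve(2012)]{HV12}
Hortala-Vallve, R. (2012). Qualitative voting. \emph{Journal of Theoretical Politics}, 24(4).

\bibitem[Jackson and Sonnenschein(2007)]{JS}
Jackson, M.~O. and Sonnenschein, H.~F. (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1).

\bibitem[Le~Breton and Sen(1999)]{LS}
Le~Breton, M. and Sen, A. (1999). Separable preferences, strategyproofness, and decomposability. \emph{Econometrica}, 67(3).

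\bibitem[Legros and Matthews(1993)]{LM}
Legros, P. and Matthews, S.~A. (1993). Efficient and nearly-efficient partnerships. \emph{Review of Economic Studies}, 60(3).

\bibitem[Miller(2012)]{Mil}
Miller, D.~A. (2012). Robust collusion with private information. \emph{Review of Economic Studies}, 79(2).

\bibitem[Rae(1969)]{Rae}
Rae, D.~W. (1969). Decision-rules and individual values in constitutional choice. \emph{American Political Science Review}, 63(1).

\bibitem[Segal-Halevi and Hassidim(2017)]{SH}
Segal-Halevi, E. and Hassidim, A. (2017). Truthful bilateral trade is impossible even with fixed prices. arXiv:1711.08057.

\bibitem[Walker(1980)]{Wal}
Walker, M. (1980). On the nonexistence of a dominant strategy mechanism for making optimal public decisions. \emph{Econometrica}, 48(6).

\end{thebibliography}

\end{document}
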